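# A replica-free proof of the storage–denoising trade-off in vector Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicoletti, D'Amico and Negri found that a Hopfield network with $d$-dimensional spins stores patterns only up to a load $\alpha_c\simeq 4/(27d)$, while a single update denoises them up to a load $\widetilde\alpha\simeq d$. Their storage threshold comes from a replica computation and a numerical extrapolation. We give a short rigorous proof of both laws, with the sharp constants. The identity $r=\frac12(1+r^2)-\frac12(r-1)^2$ reduces the energy landscape to a quadratic form plus a quartic term on a single sphere. The constant $4/27$ then appears as the maximum of $m^4(1-m^2)$. Below the threshold, every pattern has a local minimum protected by an extensive barrier. Above it, no fixed point has a sizeable overlap with any pattern.

## I. Introduction

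A Hopfield network [1] encodes patterns in the minima of an energy function. The standard route to its capacity is the replica method of Amit, Gutfreund and Sompolinsky [2]. Motivated by the vector-valued tokens of transformers, Nicoletti, D'Amico and Negri [3] extended this method to spins on a sphere in $\mathbb R^d$. Their leading result is a trade-off: the storage capacity falls like $1/d$, whereas the capacity for transient denoising [4] grows like $d$.

The storage law is the hard half. In [3] it is reached by continuing a replicated partition function to zero replicas under the replica symmetric (RS) ansatz, solving saddle point equations involving Bessel functions, and extrapolating numerically in $d$. The resulting constant $4/27$ is quoted in later work [5], but we know of no proof. As noted in [3], it equals the capacity of the spherical model with four-body couplings of Bollé et al. [6]. For Ising spins there are rigorous capacity bounds [7–9] and recent results on the free energy [10]. We use none of these.

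**Contributions.** Ref. [3] states no formal theorem. We take its zero-temperature trade-off as the main theorem and prove it directly from the Hamiltonian. The proof needs no replicas, ansatz, stability analysis or numerics. Its inputs are standard concentration bounds, the Marchenko–Pastur theorem and the central limit theorem. The other subjects of [3], the positive-temperature phase diagram and the Hessian spectrum, are not treated.

**Summary of results.**

- *Storage ends at $\alpha d=4/27$ as $d\to\infty$.* The overlap of a memory state solves $m^4(1-m^2)=\alpha d$ (Sections III and IV A).
- *First-step denoising ends at $\alpha/d=1$ as $d\to\infty$*, for patterns and for mixtures (Section IV B).

**Outline of the paper.** Section II defines the model and states the theorem. Sections III and IV treat the two sides of saturation, and Section V discusses the mechanism. Appendices A and B contain the standard tools and the proofs of two lemmas. Appendix C extends the absence of retrieval to arbitrarily large loads. Appendix D, which the theorem does not need, derives $4/27$ for the RS definition of capacity used in [3].

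## II. Model definition

There are $N$ spins $S_i\in\mathbb R^d$, with $d\ge2$. Their common norm only sets the energy scale, so we take $|S_i|=1$. The $P=\lfloor\alpha N\rfloor$ patterns consist of independent uniform unit vectors $\xi_i^\mu\in\mathbb R^d$. The energy and the local field vectors are

$$
\mathcal H(S)=-\frac12\sum_i S_i\cdot h_i,\qquad h_i=\frac1N\sum_{\mu}\xi_i^\mu\sum_{j\ne i}\xi_j^\mu\cdot S_j .
$$

A step of the dynamics replaces every $S_i$ by $h_i/|h_i|$, leaving it unchanged if $h_i=0$. A *fixed point* has $h_i=\eta_iS_i$ with all $\eta_i\ge0$. Since $\mathcal H$ is affine in each spin, every local minimum is a fixed point.

The limit $N\to\infty$ is always taken first, at fixed $d$ and $\alpha$. In this limit, "w.h.p." means with probability tending to one, and $o_N(1)$ tends to zero in probability. We put

$$a=\alpha d,\qquad y=\alpha/d .$$

Let $X$ be the $Nd\times P$ matrix whose columns are the patterns, and let $X_i$ be its $d\times P$ block at site $i$. The Mattis magnetizations form the vector $m=m(S)=X^\top S/N$. Hoeffding's inequality and a union bound give $\max_i\|X_iX_i^\top/N-yI\|=o_N(1)$. Hence, uniformly in $S$ and $i$,

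$$
\frac{\mathcal H}{N}=-\frac{|m|^2}{2}+\frac y2+o_N(1),\qquad h_i=X_im-yS_i+o_N(1).\tag{1}
$$

To describe denoising, fix $s\ge1$ and a unit vector $\omega\in\mathbb R^s$. The target is the mixture $\hat z_i=z_i/|z_i|$, where $z_i=\sum_{\mu\le s}\omega_\mu\xi_i^\mu$. A single pattern is the case $s=1$. The initial state is

$$S_i(0)=q_0\hat z_i+\sqrt{1-q_0^2}\,\pi_i,\qquad 0<q_0\le1,$$

where the $\pi_i$ are drawn independently and uniformly among unit vectors orthogonal to $z_i$. The overlap after one step is $q_1=N^{-1}\sum_i\hat z_i\cdot S_i(1)$.

For $0\le a\le4/27$, let $m_*(a)\in[\sqrt{2/3},1]$ be the largest root of $m^4(1-m^2)=a$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$.

**Theorem.** *For every $\varepsilon>0$ there are $d_0$ and $c>0$ such that (i) and (ii) hold for all $d\ge d_0$ and $\alpha>0$.*

*(i) If $\alpha d\le 4/27-\varepsilon$, then w.h.p. every pattern $\mu$ has a local minimum of $\mathcal H$ with $|m_\mu-m_*(\alpha d)|\le\varepsilon$. Every continuous path from it to a configuration violating this inequality climbs an energy barrier of at least $cN/d$.*

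*(ii) If $\alpha d\ge4/27+\varepsilon$, then w.h.p. every fixed point has $\max_\mu|m_\mu|\le\varepsilon$.*

*(iii) For all $d\ge2$ and $\alpha>0$, the overlap $q_1$ converges in probability to the number $Q(q_0)$ in Eq. (10). As $d\to\infty$ at fixed $y$,*

$$Q(q_0)\to\frac{q_0}{\sqrt{q_0^2+y}}.$$

*For a pattern or a mixture with equal weights, $Q(q_0)>q_0$ for some $q_0$ if and only if*

$$\alpha<\widetilde\alpha=(\mathbb E|z_1|)^4(\mathbb E|g|)^2,$$

*and $\widetilde\alpha/d\to1$ as $d\to\infty$.*

It suffices to prove (i) and (ii) along every sequence $d\to\infty$, $\alpha=\alpha(d)$ on which $a$ and $y$ have limits in $[0,\infty]$, with constants depending on the sequence. Indeed, any sequence of counterexamples has such a subsequence. We fix one such sequence. A random quantity is $o(1)$ if, for every $\delta>0$ and all large $d$, its modulus is w.h.p. at most $\delta$. Positive constants $C,c$ may change from line to line.

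## III. The network below saturation

### A. Reduction to a single sphere

By (1), minimizing the energy amounts to maximizing $|m|$. As in [8], we work in the space of overlaps. For $u\in\mathbb R^P$ define

$$f(u)=\max_S\,u\cdot m(S)=\frac1N\sum_i|X_iu| .$$

Let $W=(X^\top X/N-I)/\sqrt y$. For unit $u$, the identity $r=\frac12(1+r^2)-\frac12(r-1)^2$ gives

$$
f(u)=1+\frac{\sqrt a}{2d}\,u\cdot Wu-\frac1{2N}\sum_i\big(|X_iu|-1\big)^2.\tag{2}
$$

The products $\xi_i^\mu\cdot\xi_i^\nu$, $\mu<\nu$, are centered and uncorrelated, with variance $1/d$. Therefore

$$
\mathbb E\big(|X_iu|^2-1\big)^2=\frac2d\big(1-\|u\|_4^4\big).\tag{3}
$$

Since $r-1\approx(r^2-1)/2$ near $r=1$, Eqs. (2) and (3) suggest comparing $f$ with $\Phi/d$, where

$$
\Phi(u)=\frac{\sqrt a}{2}\,u\cdot Wu+\frac14\|u\|_4^4 .
$$

Appendix B proves the following two lemmas. We write $\langle\varphi\rangle=\frac1{2\pi}\int_{-2}^2\varphi(t)\sqrt{4-t^2}\,dt$ for the semicircle average.

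**Lemma 1.** *Let $y\to0$. Then $\|W\|\le2+o(1)$. If $\varphi$ is smooth near $[-2,2]$, then*

$$b\cdot\varphi(W)b'=\langle\varphi\rangle\,b\cdot b'+o(1)$$

*simultaneously for all vectors with $\|b\|_1,\|b'\|_1\le2$.*

**Lemma 2.** *Let $y\to0$ and put $\theta=(1+\sqrt a)/d$, so that $\theta\to0$. Simultaneously for all unit vectors $u,w$,*

$$
f(u)-f(w)=\frac{\Phi(u)-\Phi(w)}{d}+o(1)\,\theta\,\big(|u-w|+\theta^2\big).
$$

Since $f(e_1)=1$, it follows that $f=1+o(1)$ on the sphere. We write $u^3$ for the vector with entries $u_\nu^3$. For unit $u$ it satisfies $\|u^3\|_1\le1$, so Lemma 1 applies to it.

### B. Memory states: proof of (i)

Here $a$ is bounded, so we may replace it by its limit in $\Phi$ and in $m_*$. Suppose first that this limit is positive, and define

$$\phi(\rho)=\sqrt a\,\rho+\tfrac14(1-\rho^2)^2 .$$

We have $\phi'(\rho)=\sqrt a-\rho(1-\rho^2)$ and $a<4/27$. Thus $\phi$ has a strict local maximum at $\rho_*=\sqrt{1-m_*^2}\in(0,1/\sqrt3)$. We show that, for $\rho$ near $\rho_*$, it gives the largest value of $\Phi$ at $u_\mu=\sqrt{1-\rho^2}$. All estimates are uniform in $\mu$.

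Fix such a $\rho$ and put $\lambda=\rho+1/\rho>2$. The matrix $G=(\lambda-W)^{-1}$ is w.h.p. positive definite. The semicircle law has

$$\langle(\lambda-t)^{-1}\rangle=\rho,\qquad \langle(\lambda-t)^{-2}\rangle=\frac{\rho^2}{1-\rho^2}.$$

*Lower bound.* Take $u=Ge_\mu/|Ge_\mu|$, the usual outlier eigenvector of a rank-one perturbation [11]. Lemma 1 gives $u\cdot Wu=\lambda-G_{\mu\mu}/(G^2)_{\mu\mu}=2\rho+o(1)$, and so

$$
u_\mu=\sqrt{1-\rho^2}+o(1),\qquad \Phi(u)\ge\phi(\rho)-o(1).\tag{4}
$$

*Upper bound.* Let $u$ be any unit vector with $u_\mu=\sqrt{1-\rho^2}$, and put $b=u^3/u_\mu^2$. Since $u_\mu^2\ge1/2$, we have $\|b\|_1\le2$ and $|b|^2\le u\cdot b$. Expanding $|G^{-1/2}u-G^{1/2}b/\rho|^2\ge0$ and using Lemma 1,

$$
\lambda-u\cdot Wu\ \ge\ \frac{2u\cdot b-|b|^2}{\rho}-o(1)\ \ge\ \frac{\|u\|_4^4}{\rho(1-\rho^2)}-o(1).
$$

Consequently

$$
\Phi(u)\le\frac{\sqrt a\,\lambda}{2}-\Big[\frac{\sqrt a}{2\rho(1-\rho^2)}-\frac14\Big]\|u\|_4^4+o(1)\le\phi(\rho)+o(1).\tag{5}
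$$

The last step uses $\|u\|_4^4\ge(1-\rho^2)^2$ and the positivity of the bracket, which equals $1/4$ at $\rho_*$.

Fix a small $\delta\in(0,\varepsilon)$ and consider the band $\mathcal B=\{|u|=1:|u_\mu-m_*|\le\delta\}$. By (4), (5) and Lemma 2, w.h.p. the maximum of $f$ on $\mathcal B$ exceeds its maximum on the edge $|u_\mu-m_*|=\delta$ by at least $c/d$. This also holds if $a\to0$. In that case $m_*=1$ and $\Phi=\frac14\|u\|_4^4+o(1)$, and we compare the edge with $e_\mu$.

*Back to the spins.* Let $u^\circ$ maximize $f$ on $\mathcal B$, and choose $S^\circ$ with $u^\circ\cdot m(S^\circ)=f(u^\circ)$. The linear function $w\mapsto w\cdot m(S^\circ)$ lies below $f$, so it has a local maximum on the sphere at $u^\circ$. Hence $m(S^\circ)=f(u^\circ)u^\circ$, and $S^\circ$ belongs to the compact set

$$
\mathcal K=\Big\{S:\ |m|\ge f(u^\circ)-\frac{c}{2d},\quad \frac m{|m|}\in\mathcal B\Big\}.
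$$

Because $|m|\le f(m/|m|)$, no point of $\mathcal K$ has $m/|m|$ on the edge of $\mathcal B$. On the boundary of $\mathcal K$ we therefore have $|m|=f(u^\circ)-c/(2d)$, and (1) gives $\mathcal H\ge\mathcal H(S^\circ)+cN/(4d)$ there.

The minimizer of $\mathcal H$ on $\mathcal K$ is thus a local minimum, and every path leaving $\mathcal K$ climbs this barrier. Throughout $\mathcal K$ we have $|m|=1+o(1)$, so $|m_\mu-m_*|\le\delta+o(1)$. This proves (i). ∎

## IV. The network above saturation

### A. Absence of retrieval: proof of (ii)

Assume $y\to0$. The remaining case is in Appendix C.

*A fixed point is almost critical for $\Phi$.* Let $S$ be a fixed point with $|m_\mu|>\varepsilon$, and put $u=m/|m|$. W.h.p. $|m|\le f(u)\le2$, so $|u_\mu|\ge\varepsilon/2$.

By (1), $X_im=(\eta_i+y)S_i+o_N(1)$, and hence $|X_im|=S_i\cdot X_im+o_N(1)$. Averaging over $i$ gives $f(u)=|m|+o_N(1)$.

Take a unit vector $v\perp u$, and put $w=u\cos t+v\sin t$ with $t=\theta^2$. Since $f(w)\ge w\cdot m=|m|\cos t$,

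$$f(w)-f(u)\ge-t^2-o_N(1).$$

On the other hand, Lemma 2 and Taylor's formula give

$$f(w)-f(u)=\frac td\,v\cdot\nabla\Phi(u)+o(1)\,\theta t .$$

So $v\cdot\nabla\Phi(u)\ge-o(1)(1+\sqrt a)$ for every such $v$. As $a\ge4/27$, we may divide by $\sqrt a$ to get

$$
Wu+\frac{u^3}{\sqrt a}=\lambda u+o(1)\tag{6}
$$

in Euclidean norm, for some bounded real $\lambda$.

*Eq. (6) forces $a\le4/27$.* We test it against Lanczos vectors. Let $U_k$ be the Chebyshev polynomials defined by $U_{-1}=0$, $U_0=1$ and $tU_k=U_{k+1}+U_{k-1}$. They are orthonormal for the semicircle law. Put $p_k=u\cdot U_k(W)e_\mu$, so that $p_0=u_\mu$.

By Lemma 1, the vectors $U_k(W)e_\mu$ are orthonormal up to $o(1)$, and $u^3\cdot U_k(W)e_\mu=\delta_{k0}\,p_0^3+o(1)$. For each fixed $k\ge0$, Eq. (6) and Bessel's inequality give

$$
p_{k+1}+p_{k-1}+\delta_{k0}\frac{p_0^3}{\sqrt a}=\lambda p_k+o(1),\qquad \sum_{j\le k}p_j^2\le1+o(1).\tag{7}
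$$

Suppose (ii) fails for infinitely many $d$. By a diagonal choice, we can pick for each such $d$ a size $N$ and a sample with an offending fixed point, so that every error term in (7) tends to zero. Pass to a subsequence on which $\lambda$ and all $p_k$ converge. The limits satisfy (7) without errors, with $p_0\ne0$ and $a\in[4/27+\varepsilon,\infty]$.

For $k\ge1$ the recurrence reads $p_{k+1}+p_{k-1}=\lambda p_k$. If $|\lambda|\le2$, its characteristic roots have modulus one and no nonzero solution is square summable. Hence

$$p_k=p_0\rho^k,\qquad \lambda=\rho+1/\rho,$$

with $\rho$ real and $0<|\rho|<1$. The equation for $k=0$ now says $p_0^2/\sqrt a=1/\rho$, and Bessel's inequality says $p_0^2\le1-\rho^2$. Therefore

$$
a=p_0^4\rho^2\le p_0^4(1-p_0^2)\le\frac4{27},
$$

a contradiction. ∎

### B. First-step denoising: proof of (iii)

This part follows the signal-to-noise analysis of [3]. We add the proof of convergence and replace the Bessel integrals by an elementary one. For $v\in\mathbb R^d$,

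$$
\mathbb E\frac{v+g}{|v+g|}=\psi(|v|)\,v,\qquad \psi(x)=\sqrt{\frac2\pi}\int_0^1(1-t^2)^{\frac{d-1}2}e^{-x^2t^2/2}\,dt.\tag{8}
$$

To see this, write $1/r=\sqrt{2/\pi}\int_0^\infty e^{-k^2r^2/2}dk$, use the Gaussian integral

$$
\mathbb E\big[(v+g)e^{-k^2|v+g|^2/2}\big]=v\,(1+k^2)^{-1-d/2}\,e^{-\frac{k^2|v|^2}{2(1+k^2)}},
$$

and substitute $t=k/\sqrt{1+k^2}$.

The function $\psi$ is strictly decreasing, and a Beta integral gives $\psi(0)=\mathbb E|g|/d$. Since $(1-t^2/d)_+^{(d-1)/2}\to e^{-t^2/2}$ in $L^1$,

$$
\sqrt d\,\psi(\sqrt d\,b)\to(1+b^2)^{-1/2}\quad\text{uniformly in }b\ge0.\tag{9}
$$

Now write $h_i=\sum_\mu m_\mu^{(i)}\xi_i^\mu$, where $m_\mu^{(i)}=N^{-1}\sum_{j\ne i}\xi_j^\mu\cdot S_j(0)$. By the law of large numbers, the terms with $\mu\le s$ add up to $q_0\zeta_i+o_N(1)$, where

$$\zeta_i=\sum_{\mu\le s}\mathbb E[\xi_1^\mu\cdot\hat z_1]\,\xi_i^\mu .$$

Condition on $S(0)$ and the first $s$ patterns. The pairs $(m_\mu^{(1)}\xi_1^\mu,\,m_\mu^{(2)}\xi_2^\mu)$ with $\mu>s$ are then independent and centered. Each member has covariance $(N-1)I/(Nd)^2$. The cross-covariances and the fourth moments are $O(N^{-2})$. By Lyapunov's central limit theorem, the noises at sites 1 and 2 converge to independent copies of $\sqrt\alpha\,g/d$, whatever the conditioning.

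The sites are exchangeable, so (8) yields $\mathbb Eq_1\to Q$ and $\mathbb Eq_1^2\to Q^2$, where

$$
Q(q_0)=\mathbb E\big[x\,\psi(x|\zeta_1|)\ \zeta_1\cdot\hat z_1\big],\qquad x=\frac{q_0d}{\sqrt\alpha}.\tag{10}
$$

This proves convergence in probability.

As $d\to\infty$, the vectors $\xi_1^1,\dots,\xi_1^s$ become orthonormal in probability. Hence $|z_1|$, $|\zeta_1|$ and $\zeta_1\cdot\hat z_1$ tend to 1. The integrand in (10) is bounded by 1, so (9) gives $Q\to q_0/\sqrt{q_0^2+y}$.

For equal weights, symmetry gives $\zeta_1=(\mathbb E|z_1|)z_1$. Then $Q(q_0)/q_0$ is strictly decreasing, with limit $(\mathbb E|z_1|)^2\,\mathbb E|g|/\sqrt\alpha$ at $q_0=0$. It exceeds 1 somewhere exactly when $\alpha<\widetilde\alpha$. Finally, $\mathbb E|z_1|\to1$ and $(\mathbb E|g|)^2/d\to1$. ∎

## V. Discussion

*Origin of the trade-off.* The patterns live in dimension $Nd$, so their crosstalk has size $\sqrt{\alpha/d}$. In the first step it competes with a signal of order one, which gives $\widetilde\alpha\simeq d$. At a fixed point that signal is of no help, because the leading term in (2) is the same for a pattern and for any mixture. Only the quartic term, of size $1/d$, favors single patterns. Balancing $1/d$ against $\sqrt{\alpha/d}$ gives $\alpha_c\propto1/d$.

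*The spherical model.* At zero temperature and unit quartic coupling, the replica equations of [6] also equate the load to $m^4(1-m^2)$. Lemma 2 explains the coincidence observed in [3]: the constraints $|S_i|=1$ generate the quartic term that [6] adds by hand.

*Scope.* Parts (i) and (ii) are asymptotic in $d$, like the law they prove. We do not claim that the RS capacity is exact at finite $d$, and we do not follow the dynamics beyond its first step.

## Appendix A: Standard tools

**(T1) Concentration** [12, Ch. 5]. Let $F$ be a function of any finite number of independent uniform unit vectors in $\mathbb R^d$, $L$-Lipschitz for the Euclidean norm. Then $\Pr(|F-\mathbb EF|>t)\le2e^{-cdt^2/L^2}$.

**(T2) Bernstein's inequality and nets** [13, Secs. 2.8, 4.2]. If the $Z_i$ are i.i.d. with $\Pr(|Z_i|>t)\le2e^{-t/K}$, then

$$\Pr\Big(\Big|\frac1N\sum_iZ_i-\mathbb EZ_1\Big|>Kt\Big)\le2e^{-cN\min(t,t^2)}.$$

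For $\delta\le1$, the unit ball and sphere of $\mathbb R^k$ have $\delta$-nets with at most $(3/\delta)^k$ points.

**(T3) Matrix norms** [13, Secs. 7.3, 4.6]. The singular values of an $n\times P$ standard Gaussian matrix, $P\le n$, lie within $\sqrt P+t$ of $\sqrt n$ with probability at least $1-Ce^{-ct^2}$.

If a $P\times n$ matrix $A$ has independent centered isotropic rows of bounded sub-Gaussian norm, then $\|A^\top A/P-I\|\le C(\sqrt{n/P}+n/P)$ with probability at least $1-2e^{-n}$.

**(T4) Marchenko–Pastur theorem** [14]. Let $x_1,\dots,x_P\in\mathbb R^n$ be i.i.d. and centered, with covariance $I/n$ and $\sup_{\|A\|\le1}\operatorname{Var}(x_1\cdot Ax_1)\to0$. Let $P/n\to y$. Let $\Lambda$ be deterministic and symmetric, with spectral distribution converging weakly to a probability measure $\nu$. Then the spectral distribution of $\Lambda-\sum_\mu x_\mu x_\mu^\top$ converges weakly in probability to a law whose Stieltjes transform satisfies

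$$
\mathcal G(\lambda)=\int\frac{\nu(dt)}{t-\lambda-y/(1-\mathcal G(\lambda))},\qquad\operatorname{Im}\lambda>0 .
$$

For $\Lambda=0$ this gives the usual Marchenko–Pastur law, up to sign.

We apply (T4) with $n=Nd$ and $x_\mu=\xi^\mu/\sqrt N$. The variance condition follows from (T1), because the quadratic form is $2/\sqrt N$-Lipschitz in the pattern.

## Appendix B: Proofs of the lemmas

### 1. Proof of Lemma 1

*The norm.* We use the standard comparison with Gaussians through Jensen's inequality. Realize each $\xi_i^\mu$ as the direction of the corresponding block of an $Nd\times P$ standard Gaussian matrix $Y$. Lengths and directions are independent, so

$$\mathbb E\big[Y^\top Y/N-dI\,\big|\,X\big]=(\mathbb E|g|)^2\sqrt y\,W,$$

both sides having zero diagonal. Jensen's inequality and (T3) give

$$\mathbb E\|W\|\le\frac{d}{(\mathbb E|g|)^2}\,(2+\sqrt y)+o_N(1)=2+o(1).$$

The extreme singular values of $X/\sqrt N$ are $N^{-1/2}$-Lipschitz in $X$, so they concentrate by (T1). Hence $\|W\|=\mathbb E\|W\|+o_N(1)$.

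*The entries.* It suffices to show that $\max_{\mu,\nu}|\varphi(W)_{\mu\nu}-\delta_{\mu\nu}\langle\varphi\rangle|=o(1)$. By the norm bound, we may take $\varphi$ smooth with compact support. Then $\chi(t)=\varphi((t^2-1)/\sqrt y)$ is Lipschitz, and $\varphi(W)$ is a diagonal block of $\chi(A)$, where

$$A=\frac1{\sqrt N}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Symmetric matrices satisfy $\|\chi(A)-\chi(A')\|_F\le\operatorname{Lip}(\chi)\|A-A'\|_F$, as one sees by expanding in the two eigenbases. So (T1) and a union bound place all $P^2$ entries within $o_N(1)$ of their means.

The off-diagonal means vanish, since reversing one pattern preserves the law of $X$. By exchangeability, the diagonal means equal $\mathbb E\operatorname{Tr}\varphi(W)/P$. By (T4), this converges to the integral of $\varphi$ against the rescaled Marchenko–Pastur density

$$\frac{\sqrt{(4-(t-\sqrt y)^2)_+}}{2\pi(1+\sqrt y\,t)}.$$

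That integral tends to $\langle\varphi\rangle$ as $y\to0$. ∎

### 2. Proof of Lemma 2

We bound increments, as in the proof of the matrix deviation inequality [15]. Fix unit vectors $u,w$ and a plane $V$ containing them. At a site $i$ put

$$r=|X_iu|,\qquad r'=|X_iw|,\qquad \tau=\max_{v\in V,\,|v|=1}\big||X_iv|-1\big| .$$

The variable $\tau$ is at most the norm of the quadratic form $X_i^\top X_i-I$ on $V$. This form is determined by its values at three fixed unit vectors, so (3) gives $\mathbb E\tau\le C/\sqrt d$. Since $\tau$ is 1-Lipschitz in $X_i$, (T1) yields

$$\Pr(\tau>t)\le2e^{-cdt^2}.\tag{B1}$$

Next we claim that

$$|r-r'|\le5\tau|u-w|.\tag{B2}$$

If $\tau>1/2$, this follows from $|r-r'|\le(1+\tau)|u-w|$. If $\tau\le1/2$, it follows from $r+r'\ge1$ and

$$|r^2-r'^2|=\big|(u+w)\cdot(X_i^\top X_i-I)(u-w)\big|\le2(2\tau+\tau^2)|u-w| .$$

Let $Z_i=\frac12(r-1)^2-\frac12(r'-1)^2$. By (B2), $|Z_i|\le5\tau^2|u-w|$, so (T2) applies with $K=C|u-w|/d$. To find the mean, use

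$$\tfrac12(r-1)^2=\tfrac18(r^2-1)^2-\tfrac12(r-1)^3-\tfrac18(r-1)^4 .$$

By (B2), the last two terms contribute at most $C(\tau^3+\tau^4)|u-w|$ to $|Z_i|$. Hence (3) and (B1) give

$$\mathbb EZ_i=\frac{\|w\|_4^4-\|u\|_4^4}{4d}+O\big(d^{-3/2}|u-w|\big).$$

Substituting in (2),

$$
f(u)-f(w)-\frac{\Phi(u)-\Phi(w)}d=\mathbb EZ_1-\frac1N\sum_iZ_i+O\big(d^{-3/2}|u-w|\big).\tag{B3}
$$

Take a $\theta^4$-net of the sphere. It has at most $e^{2P\ell}$ pairs of points, where $\ell=\log(3/\theta^4)$. Apply (T2) with $t=C(\sqrt{\alpha\ell}+\alpha\ell)$ and a union bound. W.h.p., for all these pairs, the modulus of (B3) is at most

$$C\big(d^{-3/2}+t/d\big)|u-w|\le C\theta\big(\sqrt{\ell/d}+\theta\ell\big)|u-w| .$$

The last bracket tends to zero, because $1/d\le\theta\to0$.

Finally, the norm bound of Lemma 1 shows that $f$ and $\Phi/d$ are w.h.p. 2-Lipschitz on the sphere. Moving arbitrary $u,w$ to the net therefore costs $O(\theta^4)=o(1)\theta^3$. ∎

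## Appendix C: Loads of order $d$ and larger

We prove (ii) when $y\ge y_0>0$. Constants here depend only on $y_0$. The idea is that the multipliers $\eta_i$ have entropy of order $N$, whereas deviations of the patterns cost order $Nd$.

Let $B=\sum_\mu x_\mu x_\mu^\top=XX^\top/N$. The vectors $\sqrt d\,\xi^\mu$ have bounded sub-Gaussian norm by (T1). So (T3) shows that the event $\mathcal E=\{\|B-yI\|\le C\sqrt y\}$ holds w.h.p.

Fix $\kappa\in(0,1)$ and put $\gamma=\kappa\sqrt y$. For $\eta\in\mathbb R^N$ define

$$
M_\eta=\operatorname{diag}\big((y+\eta_i)I_d\big)-B,\qquad F_{\eta\mu}=\gamma^2x_\mu\cdot(M_\eta^2+\gamma^2)^{-1}x_\mu=\gamma\operatorname{Im}x_\mu\cdot(M_\eta-\mathrm i\gamma)^{-1}x_\mu .
$$

*Reduction to a net.* At a fixed point, (1) gives $|M_\eta S|/\sqrt N=o_N(1)$. On $\mathcal E$ this implies $|\eta|\le C\sqrt{yN}$. This ball has a net of mesh $\gamma\sqrt N/2$ with at most $(C/\kappa)^N$ points. Since $|(M_\eta-M_{\eta'})S|=|\eta-\eta'|$, some net point $\eta$ satisfies $|M_\eta S|\le\gamma\sqrt N$. By Cauchy–Schwarz,

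$$
m_\mu^2=\frac{(x_\mu\cdot S)^2}{N}\le F_{\eta\mu}\,\frac{S\cdot(M_\eta^2+\gamma^2)S}{\gamma^2N}\le2F_{\eta\mu}.\tag{C1}
$$

*Typical size of $F$.* Take any deterministic sequence of net points as $N\to\infty$. The empirical laws of their entries have bounded second moments, so we may pass to a subsequence on which they converge.

The matrix $M'=M_\eta+x_\mu x_\mu^\top$ is independent of $x_\mu$. By (T4) and its variance condition, $x_\mu\cdot(M'-\mathrm i\gamma)^{-1}x_\mu$ converges in probability to $\mathcal G=\mathcal G(\mathrm i\gamma)$. The Sherman–Morrison formula then gives

$$F_{\eta\mu}\to\gamma\operatorname{Im}\Gamma,\qquad\Gamma=\frac{\mathcal G}{1-\mathcal G}.$$

Since $1/(1-\mathcal G)=1+\Gamma$, the equation in (T4) implies $|\mathcal G|\le1/(y\operatorname{Im}\Gamma)$. Thus

$$y\operatorname{Im}\Gamma\le|1+1/\Gamma|\le1+1/\operatorname{Im}\Gamma,$$

and so $\operatorname{Im}\Gamma\le y^{-1}+y^{-1/2}$. The sequence was arbitrary, so $\Pr(F_{\eta\mu}\le C\kappa)\to1$ uniformly in $\eta$ and $\mu$.

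*Union bound.* On $\mathcal E$ we have $\|X\|\le C\sqrt{yN}$. By the resolvent identity, the restriction of $F_{\eta\mu}$ to $\mathcal E$ is $C/(\kappa\sqrt N)$-Lipschitz in $X$. Extend it to all $X$ with the same Lipschitz constant. The extension has median at most $C\kappa$ for large $N$. After enlarging $C$, (T1) gives

$$\Pr\big(\mathcal E\cap\{F_{\eta\mu}>C\kappa\}\big)\le2e^{-c\kappa^4dN}.$$

For $d$ large in terms of $\kappa$ and $y_0$, this beats the $P(C/\kappa)^N$ choices of $(\eta,\mu)$. By (C1), w.h.p. every fixed point has $\max_\mu m_\mu^2\le2C\kappa$. Choosing $\kappa$ small completes the proof of (ii). ∎

## Appendix D: The replica symmetric capacity

Ref. [3] defines the critical capacity as the largest load at which the equations

$$
r=\frac1{(d-\chi)^2},\qquad\chi=\mathbb E\frac{d-1}{|h|},\qquad m=\mathbb E\frac{h\cdot e_1}{|h|},\qquad h=me_1+\sqrt{\alpha r}\,g
$$

have a solution with $m>0$ and $0<\chi<d$. Call this load $\alpha_c^{\rm RS}$. Its limit follows quickly from (8).

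As in [2], set $x=m/\sqrt{\alpha r}$. The equation for $m$ becomes $\sqrt{\alpha r}=\psi(x)$. Taking the divergence of (8) turns the equation for $\chi$ into $\sqrt{\alpha r}\,\chi=d\,\psi(x)+x\psi'(x)$. The system therefore reduces to

$$\sqrt\alpha=\sqrt{\alpha r}\,(d-\chi)=-x\psi'(x),$$

and every $x>0$ gives a solution. Hence, for every $d\ge2$,

$$\alpha_c^{\rm RS}=\max_{x>0}\big(x\psi'(x)\big)^2 .$$

With $x=\sqrt d\,b$,

$$
\sqrt{\alpha d}=\sqrt{\frac2\pi}\int_0^{\sqrt d}\Big(1-\frac{t^2}d\Big)^{\frac{d-1}2}b^2t^2e^{-b^2t^2/2}\,dt\ \longrightarrow\ \frac{b^2}{(1+b^2)^{3/2}} .
$$

The convergence is uniform in $b$, because $b^2t^2e^{-b^2t^2/2}\le1$. The limit is largest at $b^2=2$, so $d\,\alpha_c^{\rm RS}\to4/27$.
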